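# How Many Outcomes Must Stay Hidden? Treatment Effect Estimation with Outcome Feedback and High Dimensional Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a linear outcome model and independent units, G-computation estimates the average treatment effect at the $\sqrt n$ rate even when the number of confounders $d$ is proportional to $n$. It needs no knowledge of the propensity score. We ask what remains of this when treatment decisions react, in an unknown way, to earlier outcomes that are reported on an arbitrary schedule. For Gaussian confounders, the answer depends on the *backlog* of units whose outcomes have not yet been reported. If some backlog is guaranteed to contain more than $d$ units from each arm, G-computation on that backlog is $\sqrt n$-consistent. Below this threshold, no estimator is consistent.

For nearly randomized studies whose final backlog is above the threshold, we find the exact asymptotic minimax variance and a linear estimator that attains it. With $K$ batches and small $d/n$, the information lost per confounder grows like $\log K$, compared with $K$ for batchwise G-computation. With a fixed reporting delay the transition is discontinuous: the optimal asymptotic variance stays bounded right up to the point where consistency becomes impossible.

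## 1 Introduction

We study estimation of the average treatment effect (ATE) from units $t=1,\dots,n$ with confounders $X_t\in\mathbb R^d$, treatment $W_t\in\{0,1\}$ and outcome $Y_t=Y_t(W_t)$, where

$$Y_t(j)=\alpha_j+\beta_j^\top X_t+\epsilon_t,\qquad X_t\sim\mathsf N(0,I_d),\qquad \epsilon_t\sim \mathsf N(0,1).\tag{1}$$

All the $X_t$ and $\epsilon_t$ are independent, the ATE is $\tau=\alpha_1-\alpha_0$, and $d/n\to\kappa\in(0,1)$.

In this regime the $\beta_j$ cannot be estimated consistently. Yadlowsky (2022, Theorem 1) showed that G-computation with least squares is nevertheless $\sqrt n$-consistent, because the errors of the fitted outcome models have mean zero given the design. That argument requires that no treatment decision depend on another unit's outcome. In many studies, however, the people assigning treatment see how earlier patients fared. They may see this after a follow-up period, at interim analyses, or for only some patients. How much outcome information can reach them before the guarantee is lost, and what does it cost before then?

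Section 3 answers the first question for every reporting schedule. The only relevant feature of the schedule is the largest number of outcomes that are hidden at the same time. Above a sharp threshold, G-computation on those units has the parametric rate. Below it, every estimator is inconsistent, although all confounders are observed and the outcome model is correct.

Section 4 answers the second question when the assignment probabilities are close to a nominal value. We obtain the exact efficiency bound from a scalar backward recursion, and construct an estimator that attains it.

### 1.1 Related Work

Treatment effects with $d\asymp n$ have been studied by Cattaneo et al. (2018), Yadlowsky (2022), Celentano and Wainwright (2023), Chen et al. (2024) and Jiang et al. (2025). These works do not allow feedback from outcomes to later assignments.

Regression with adaptively collected data goes back at least to Lai and Wei (1982). Khamaru et al. (2021) and Lattimore (2023) show that fully adaptive covariates can inflate the error for one coefficient by a factor growing with $d$. Lin et al. (2023) remove this factor when few coordinates are adaptive and $n$ exceeds $d^2$ by logarithmic factors. Hadad et al. (2021) use known assignment probabilities. In our setting the covariates are exogenous, the assignment rule is unknown, and $d\asymp n$. We are not aware of an earlier threshold or efficiency bound in terms of the reporting schedule.

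Several of our ingredients have precedents. Fitting least squares within a batch is the method of Zhang et al. (2020). Our estimator builds on the sequential weights of Deshpande et al. (2018), which Deshpande et al. (2019) extended to sparse high dimensional models. Unlike those weights, ours are later revised, to the extent that the schedule permits. Our inconsistency proof starts from the fact that selection can mimic a shift of a normal mean, which is familiar from nonignorable missing data (Miao et al., 2016). Manikantan and Bhattacharjee (2026) obtain Marchenko–Pastur limits for adaptive designs by comparison with independent ones, and we use a simple comparison of this kind.

## 2 Preliminaries

### 2.1 Assignment with outcome feedback

A *reporting schedule* is a known, nonrandom list of integers $r(s)\in\{s,\dots,n\}$. Outcome $Y_s$ becomes visible after unit $r(s)$ is assigned. The *backlog* at time $t$ is

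$$B_t=\{s:\ s\le t\le r(s)\}.$$

A study without feedback has $B_t=\{1,\dots,t\}$. A fixed delay $L$ gives $|B_t|=\min(t,L)$. With batches, $B_t$ is the part of the current batch enrolled so far. In all cases the analyst eventually sees every $(X_t,W_t,Y_t)$.

Let $U_1,U_2,\dots$ be independent auxiliary random variables. Let $\mathcal H_t$ be generated by $(X_s,W_s,U_s)_{s<t}$ and the visible outcomes $(Y_s)_{r(s)<t}$. An *assignment rule* chooses $W_t$ as a function of $\mathcal H_t$, $X_t$ and $U_t$. Its propensity score is $\pi_t=P(W_t=1\mid\mathcal H_t,X_t)$. We fix $0<\eta<p\le1/2$ and assume only that

$$\mathbb E[(\pi_t-p)^2\mid\mathcal H_t]\le\eta^2\quad\text{for all }t.\tag{2}$$

Each arm therefore receives an expected share of at least $p-\eta$.

Small $\eta$ describes a nearly randomized study. With $p=1/2$ and larger $\eta$, condition (2) covers observational studies. It holds under strict overlap at level $1/2-\eta$. For a suitable $\eta<1/2$, it also holds for logistic propensity scores with bounded, history-dependent coefficient vectors.

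The minimax risk is

$$\mathcal R_n(\eta)=\inf_{\hat\tau}\ \sup\ \mathbb E\min\{(\hat\tau-\tau)^2,1\},$$

where the supremum is over all coefficients in (1) and all rules satisfying (2).

### 2.2 G-computation

Put $a_t=(1,X_t)\in\mathbb R^{d+1}$, and let $e_0$ be the first basis vector. G-computation on a set of units regresses $Y_t$ on $a_t$ within each arm and averages the difference of the predictions over the covariate law. In model (1) it returns $\hat\alpha_1-\hat\alpha_0$. In a randomized trial, an arm with $N$ units contributes asymptotic variance $1/(N-d)$.

No assignment up to time $t$ uses an outcome in $B_t$. Consequently,

$$(\epsilon_s)_{s\in B_t}\ \text{ is independent of }\ (\mathcal H_t,X_t,W_t).\tag{3}$$

So the usual conditional analysis of least squares is valid on any one backlog.

## 3 The backlog threshold

G-computation on a backlog needs more than $d$ units from each arm. Our first result shows that every other method has the same requirement.

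**Theorem 1.** *Suppose that $\max_t|B_t|/n\to b$.*

*(i) If $(p-\eta)b>\kappa$, then $\mathcal R_n(\eta)\asymp1/n$. G-computation on a largest backlog attains this rate.*

*(ii) If $(p-\eta)b<\kappa$, then $\liminf_n\mathcal R_n(\eta)>0$. If (2) is strengthened to $|\pi_t-p|\le\eta$, the minimax risk is still at least $c/\log^2n$ for some $c>0$.*

The proof is in Section 6.2.

For a nearly balanced trial, about $2d$ outcomes must be hidden at once. This can be achieved by a delay of more than $2d$ units, by fewer than $n/(2d)$ equal batches, or by sealing more than $2d$ outcomes until the study ends. Outcomes hidden at different times cannot be pooled to meet the requirement.

To see where the threshold comes from, consider two studies with different ATEs. Selecting a unit for treatment can carry a little information about $\beta_1$. This moves a Bayesian analyst's prediction of that unit's outcome, and the move can be chosen so that the two studies predict the same outcome. A rule that cannot see the backlog can make such moves in directions orthogonal to the covariates of the treated units in it. These directions exist as long as there are fewer than $d$ such units.

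## 4 Exact variance above the threshold

### 4.1 The efficiency bound

For $J,N\ge0$ with $J>0$ or $N>d$, let $\gamma(J,N)$ be the positive solution of

$$J\gamma+\frac{N\gamma}{1+\gamma}=d.\tag{4}$$

This is the Marchenko–Pastur approximation to $\operatorname{tr}(JI+A)^{-1}$, where $A$ is a sum of $N$ outer products of independent standard Gaussian vectors in $\mathbb R^d$.

For an arm with nominal share $q$, set $J_n=0$ and recurse backward:

$$\lambda_t=\frac1{1+q\,\gamma(J_t,qt)+(1-q)\,\gamma(J_t,q|B_t|)},\qquad J_{t-1}=J_t+q\lambda_t.\tag{5}$$

Write $J(q)=J_0$. This number is the effective sample size of the arm. Define

$$V_n=\frac1{J(p)}+\frac1{J(1-p)}.$$

**Theorem 2.** *Suppose that $\liminf_n p|B_n|/n>\kappa$. Then $V_n\asymp1/n$, and for every $\eta\in(0,p)$,*

$$\liminf_{n\to\infty}\frac{\mathcal R_n(\eta)}{V_n}\ge1.$$

*This lower bound also holds when the rules must satisfy $|\pi_t-p|\le\eta$. Conversely,*

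$$\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\frac{\mathcal R_n(\eta)}{V_n}=1,$$

*and the estimator of Section 4.2, which does not depend on $\eta$, attains this limit.*

The proof is in Section 6.3. For fixed delays, equal batches and sealed outcomes, the final backlog is asymptotically a largest one. For these schedules the hypothesis is the threshold of Theorem 1 as $\eta\downarrow0$.

### 4.2 An efficient estimator

Fix an arm $j$ with nominal share $q$, and let $I_t=\mathbf 1\{W_t=j\}$. Define

$$A_t=\sum_{s\in B_t,\,s<t}I_sa_sa_s^\top,\qquad G_t=\sum_{s<t}I_sa_sa_s^\top,$$

and let $R_t=(J_tI+A_t)^{-1}$ and $Q_t=(J_tI+G_t)^{-1}$, using pseudoinverses if necessary. Starting from $x_0=e_0/J_0$, compute

$$\begin{aligned}
\xi_t&=a_t^\top x_{t-1}, & m_t&=-\lambda_t(I_t-q)\,\xi_tR_ta_t,\\
\nu_t&=-q\lambda_tQ_t(\xi_ta_t-x_{t-1}),\qquad & x_t&=x_{t-1}+m_t+\nu_t.
\end{aligned}\tag{6}$$

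The estimator is $\hat\tau=\hat\alpha_1-\hat\alpha_0$, where

$$\hat\alpha_j=\sum_sI_s\omega_sY_s,\qquad \omega_s=\lambda_s\xi_s+a_s^\top\Big(\sum_{s<t\le r(s)}m_t+\sum_{t>s}\nu_t\Big).\tag{7}$$

Unit $t$ enters with weight $\lambda_t\xi_t$, which creates a random covariate imbalance. The part of this imbalance due to $X_t$ is exogenous, so $\nu_t$ may spread it over all earlier units. The part due to $W_t$ may be correlated with visible outcomes, so $m_t$ revises only the weights in the backlog. What remains is passed to future units. The two terms involving $\gamma$ in (5) are the variance costs of these two revisions.

### 4.3 Comparison with G-computation

**Proposition 1.** *Let $q\in(0,1)$.*

*(a) Without feedback, if $qn>d$, then $J(q)=qn-d$.*

*(b) Suppose that $|B_n|\ge b_0n$ for a fixed $b_0>0$. For $d/n$ small enough,*

$$J(q)=qn-d\Big\{q+(1-q)\sum_{t=1}^n\frac1{n-t+|B_t|}\Big\}+O(d^2/n),$$

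*with constants depending only on $q$ and $b_0$.*

*(c) With a fixed delay $L$ such that $L/n\to\ell\in(\kappa/q,1)$, we have $\liminf_n J(q)/n\ge q^2(1-\ell)^2/36$.*

The proof is in Section 6.4.

Part (a) recovers the variance of G-computation: each confounder costs one observation per arm. For $K$ equal batches, the sum in (b) is the harmonic number $H_K$. To first order in $\kappa$, a confounder then costs $q+(1-q)H_K$ observations. Averaging G-computation over the batches costs $K$.

Part (c) shows that the transition for a fixed delay is discontinuous. Let $\kappa<p$ and let $\ell$ decrease to $\kappa/p$. The asymptotic variance of G-computation on windows of length $L$ diverges, while $\limsup_n nV_n$ stays bounded. At $\ell=\kappa/p$, Theorem 1 rules out consistency for every $\eta>0$.

## 5 Discussion

With proportionally many confounders, the timing of outcome reports determines whether a correct linear outcome model suffices to estimate the ATE. The difficulty comes from not knowing the rule. With known propensity scores, strict overlap and bounded coefficient vectors, the error of inverse propensity weighting is a martingale average, so it has the $\sqrt n$ rate under every schedule.

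Our bounds are worst-case statements. The least favorable rules are aligned with the true outcome coefficients, and a particular rule used in practice may be much less harmful.

Theorem 1 extends to centered Gaussian covariates with unknown nonsingular covariance, because fitted intercepts are invariant under linear changes of covariates. The estimator of Section 4.2 does use the covariate law. We have not determined the exact constant for an unknown covariate law, for fixed $\eta$, or for schedules that cross the threshold but end below it.

## 6 Proofs

Constants $c,C>0$ do not depend on $n$ and may change from line to line. We take $n$ large. We write $\mathbb E_t$ for expectation given everything generated before $X_t$, including hidden outcomes. Conditioning on this larger past does not change $\pi_t$ or the left side of (2).

### 6.1 Two lemmas

**Lemma 1.** *For each $\varepsilon>0$ there is $c>0$ such that, with probability at least $1-2e^{-n}$, every set $S\subset\{1,\dots,n\}$ with $|S|\ge d+\varepsilon n$ satisfies $\sum_{s\in S}a_sa_s^\top\succeq cnI$.*

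*Proof.* Fix $S$ and let $N=|S|$. Let $(g,\mathsf X)$ be a standard Gaussian $N\times(d+1)$ matrix with least singular value $s_*$. By rotation invariance, the design matrix on $S$ has the same singular values in law as $(\sqrt Ng/\|g\|,\mathsf X)$. The least of these is at least $s_*\min(1,\sqrt N/\|g\|)$.

Halko et al. (2011, Proposition 10.4) show that, for $u\ge1$ and $N-d\ge5$,

$$P\Big(s_*\le\frac{N-d}{eu\sqrt N}\Big)\le u^{-(N-d)}.$$

Take $u=e^{2/\varepsilon}$, use $P(\|g\|^2>10n)\le e^{-2n}$, and sum over at most $2^n$ sets. ∎

**Lemma 2.** *For $q\in(0,1/2]$ and $h\in\mathbb R$, there are standard normal variables $Z^+,Z^-$ and a binary variable $W$ such that $Z^-=Z^++h$ on $\{W=1\}$, and*

$$\mathbb E(Z^+-Z^-)^2\le h^2,\qquad 0\le q-P(W=1\mid Z^\pm)\le|hZ^\pm|+h^2/2.$$

*Proof.* Let $\phi$ be the standard normal density. Put $f_+(z)=q\min\{\phi(z),\phi(z+h)\}$ and $f_-(z)=f_+(z-h)$. On $\{W=1\}$, give $Z^+$ the subdensity $f_+$ and set $Z^-=Z^++h$. On $\{W=0\}$, couple the subdensities $\phi-f_+$ and $\phi-f_-$ by their quantiles. Then

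$$P(W=1\mid Z^\pm)=q\min\{1,\exp(\mp hZ^\pm-h^2/2)\},$$

which gives the second claim.

Let $F_\pm$ be the distribution functions of $\phi-f_\pm$. If $y$ lies between $z-h$ and $z$, then $z$ lies between $y$ and $y+h$, so unimodality gives $f_+(y)\le q\phi(z)$. Hence

$$|F_+(z)-F_-(z)|=\Big|\int_{z-h}^zf_+\Big|\le q|h|\phi(z).$$

We now use the interpolation argument of Benamou and Brenier (2000). Let $F_s=(1-s)F_++sF_-$, so that $F_s'\ge(1-q)\phi$. Differentiating $F_s^{-1}$ in $s$ and applying Cauchy–Schwarz gives

$$\int(F_+^{-1}-F_-^{-1})^2\le\int_0^1\!\!\int\frac{(F_+-F_-)^2}{F_s'}\,dz\,ds\le\frac{q^2h^2}{1-q}.$$

The event $\{W=1\}$ contributes at most $qh^2$. The total is at most $qh^2/(1-q)\le h^2$. ∎

### 6.2 Proof of Theorem 1

**Part (i).** By Azuma's inequality, for some $\varepsilon>0$ a largest backlog contains at least $d+\varepsilon n$ units of each arm, except with probability $Ce^{-cn}$. Lemma 1 then bounds both Gram matrices below by $cnI$. On this event, (3) shows that G-computation is conditionally unbiased with variance at most $C/n$. The lower bound $c/n$ already holds in a randomized trial where only $\alpha_1$ is unknown.

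**Part (ii).** Choose $q\in(p-\eta,p)$ with $qb<\kappa$. Put $\varepsilon=(\kappa-qb)/3$ and $v=1/(256n)$. We construct two studies, indexed by $\sigma\in\{+,-\}$. In both, $\alpha_0=0$, $\beta_0=0$, and $\beta=\beta_1$ has prior $\mathsf N(0,vI)$. The treated intercepts are $\alpha^+=\delta$ and $\alpha^-=0$, for a small $\delta\in(0,1)$. Constants below do not depend on $\delta$.

*Step 1: the rule.* Maintain a state $(\mu^+,\mu^-,S)$, initially $(0,0,vI)$, and write $D=\mu^+-\mu^-$. Let $P_t$ be the projection onto the orthogonal complement of $\{X_s:s\in B_t,\ s<t,\ W_s=1\}$. When $X_t$ arrives, set

$$k=vP_tX_t,\qquad\rho=k^\top S^{-1}k.$$

If $\operatorname{rank}P_t<\varepsilon n$ or $\rho>1/2$, *skip* the unit: set $W_t=0$ and leave the state unchanged. Otherwise put $h=(\delta+X_t^\top D)/(k^\top X_t)$, and in study $\sigma$ do the following.

1. Draw an independent $\zeta_t\sim\mathsf N(0,1)$ and set $Z^\sigma=k^\top S^{-1}(\beta-\mu^\sigma)+\sqrt{1-\rho}\,\zeta_t$. Draw $(W_t,Z^{-\sigma})$ from its conditional law given $Z^\sigma$ in Lemma 2.
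2. Replace $\mu^\pm$ by $\mu^\pm+kZ^\pm$ and $S$ by $S-kk^\top$. The latter is positive definite because $\rho<1$.
3. If $W_t=1$, add $SX_t(Y_t-\alpha^\pm-X_t^\top\mu^\pm)/(1+X_t^\top SX_t)$ to $\mu^\pm$. Then add $X_tX_t^\top$ to $S^{-1}$.

If $W_t=1$, the choice of $h$ ensures that after operation 2,

$$\alpha^++X_t^\top\mu^+=\alpha^-+X_t^\top\mu^-.\tag{8}$$

*Step 2: the two studies have the same law.* Call the sequence of all $X,Z^+,Z^-,W,Y$ the *record*. We show by induction that in study $\sigma$, the law of $\beta$ given the record so far is $\mathsf N(\mu^\sigma,S)$.

Given the record and $X_t$, the variable $Z^\sigma$ is standard normal and jointly Gaussian with $\beta$, with covariance $k$. The pair $(W_t,Z^{-\sigma})$ carries no further information about $\beta$. Operations 2 and 3 are therefore the Gaussian conditioning formulas, which completes the induction.

It follows that $(Z^+,Z^-,W_t)$ has the conditional law of Lemma 2 in both studies. A treated outcome has conditional law $\mathsf N(\alpha^\sigma+X_t^\top\mu^\sigma,\,1+X_t^\top SX_t)$, which by (8) does not depend on $\sigma$. A control outcome is standard normal. So the whole record has the same law in both studies.

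*Step 3: the rule respects the schedule.* Fix $\beta$ and $\sigma$. The matrix $S$ depends only on covariates and assignments. By (8), operation 3 does not change $D$, so $D$ is the sum of the past terms $k(Z^+-Z^-)$. Outcomes therefore enter the rule only through $k^\top g$, where $g=S^{-1}(\beta-\mu^\sigma)$.

Initially $g=\beta/v$. By the Sherman–Morrison formula, operation 2 adds $-S^{-1}k\zeta_t/\sqrt{1-\rho}$ to $g$, with $S$ taken before the update. Operation 3 adds $-X_t\epsilon_t$. Since $k$ is orthogonal to the covariates of the earlier treated units in $B_t$, the number $k^\top g$ involves only visible errors. These are functions of the visible data and the fixed coefficients. Thus we have an assignment rule in the sense of Section 2.1.

*Step 4: the state stays regular.* With probability at least $0.9-o(1)$, the following hold before every unit:

$$\operatorname{rank}P_t\ge\varepsilon n,\qquad S\succeq\tfrac v2I,\qquad\|g\|^2\le4n/v,\qquad\|D\|\le C\delta.\tag{9}$$

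The first bound follows from $\pi_t\le q$ and Azuma's inequality.

For the second, let $S_t$ be the value of $S$ before unit $t$. It decreases from $vI$, so on an unskipped unit $k^\top X_t=\|k\|^2/v\le\rho\le1/2$. For a unit vector $u$, adding up the decrements in operations 2 and 3 gives

$$u^\top(vI-S_{n+1})u\le2\sum_t(v\,u^\top P_tX_t)^2+2\sum_t(u^\top S_tX_t)^2.$$

Each sum consists of squares of conditionally centered Gaussian variables with variance at most $v^2$. Each therefore exceeds $16nv^2$ with probability at most $2^{n/2}e^{-4n}$. A $1/4$-net of size at most $9^d$ gives $\|vI-S_{n+1}\|\le128nv^2=v/2$ with probability $1-o(1)$.

The third bound follows from the second and a union bound, since $g^\top Sg\sim\chi^2_d$ by Step 2.

For the last bound, $D$ is a martingale in the filtration of the record. By Lemma 2 and Cauchy–Schwarz, its increment has conditional second moment at most

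$$\mathbb E_{X_t}\frac{(\delta+X_t^\top D)^2}{\|P_tX_t\|^2}\le\frac Cn(\delta^2+\|D\|^2)$$

when $\operatorname{rank}P_t\ge\varepsilon n$. The increment is zero otherwise. So the final value satisfies $\mathbb E\|D\|^2\le e^C\delta^2$, and Doob's inequality applies.

*Step 5: the rule satisfies (2).* On (9) we have $\rho\le2v\|X_t\|^2$, so the conditional probability of a skip is $o(1)$. Restricted to unskipped units, $\mathbb E_th^2\le C\delta^2$ and $\mathbb E_t(Z^\sigma)^2\le v^2\|g\|^2+1\le2$. Lemma 2 gives

$$\mathbb E_t(\pi_t-q)^2\le\mathbb E_t(q-\pi_t)\le C\delta+o(1).$$

Since $|p-q|<\eta$, a small fixed $\delta$ makes (2) hold on (9).

Modify the rule so that it switches to Bernoulli$(p)$ assignments at the first time (2) would fail. For every $\beta$ and $\sigma$, the modified rule belongs to our model. In each study the switch has probability at most $0.1+o(1)$. The two mixture laws of the data are thus within total variation $0.2+o(1)$, while their ATEs differ by $\delta$. Le Cam's two-point inequality gives $\mathcal R_n(\eta)\ge\delta^2/16$.

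For the pointwise constraint, take $\delta=c'/\log n$. Given the record and $X_t$, the variable $k^\top g$ is $\mathsf N(0,\rho)$. Gaussian and chi-square tail bounds show that on (9), outside an event of probability $o(1)$, no unit is skipped and every unit has $|h|\le C\delta\sqrt{\log n}$ and $|k^\top g|\le C\sqrt{\log n}$. Then $0\le q-\pi_t\le Cc'$. Choose $c'$ small, switch at the first time $|\pi_t-p|>\eta$, and conclude as before. ∎

### 6.3 Proof of Theorem 2

We suppress the arm index when only one arm is involved. Let $P^0$ and $\mathbb E^0$ refer to independent Bernoulli$(p)$ assignments. Write $\gamma_t^A=\gamma(J_t,q|B_t|)$ and $\gamma_t^G=\gamma(J_t,qt)$.

#### Preparations

Since $|B_t|\ge|B_n|-(n-t)$, there is $c_1>0$ such that $q|B_t|\ge d+c_1n$ for all $t\ge n-c_1n$. For these $t$, (4) gives $\gamma_t^G\le\gamma_t^A\le d/(c_1n)$, so $\lambda_t\ge c$. For earlier $t$ it follows that $J_t\ge cn$ and $\gamma^A_t\le d/J_t\le C$. In particular $cn\le J_0\le n$, so $V_n\asymp1/n$.

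By Lemma 1 and Hoeffding's inequality, there is $c_0>0$ such that, outside an event of $P^0$-probability $Ce^{-cn}$, every $t$ satisfies

$$J_tI+A_t\succeq c_0nI.\tag{10}$$

For the analysis, set $R_t=Q_t=0$ whenever (10) fails. Then $\|R_t\|,\|Q_t\|\le C/n$ always.

The vector $a=(1,X)$ satisfies $\mathbb Eaa^\top=I$ and

$$\begin{aligned}\mathbb E[(a^\top x)(a^\top x')(a^\top y)(a^\top y')]={}&(x^\top x')(y^\top y')+(x^\top y)(x'^\top y')+(x^\top y')(x'^\top y)\\&-2(e_0^\top x)(e_0^\top x')(e_0^\top y)(e_0^\top y').\end{aligned}\tag{11}$$

In particular, $\mathbb E[(a^\top x)^2aa^\top]\preceq\|x\|^2I+2xx^\top$.

Under any rule satisfying (2), we have $\mathbb E_t\nu_t=0$ and

$$\mathbb E_tm_t=R_tb_t,\qquad\|b_t\|\le\sqrt3\,\eta\|x_{t-1}\|,\tag{12}$$

for an $\mathcal H_t$-measurable vector $b_t$. Also, $\mathbb E_t\|x_t-x_{t-1}\|^k\le C_kn^{-k/2}\|x_{t-1}\|^k$. For even $k$, a second-order expansion therefore gives $\mathbb E_t\|x_t\|^k\le(1+C_k/n)\|x_{t-1}\|^k$. Hence

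$$\max_t\mathbb E\|x_t\|^k\le C_kn^{-k}.\tag{13}$$

Define

$$z_t^A=\sum_{s\in B_t,\,s<t}I_sa_s\epsilon_s,\qquad z_t^G=\sum_{s<t}I_sa_s\epsilon_s,\qquad y_t^A=R_tz_t^A,\qquad y_t^G=Q_tz_t^G.$$

For $\varepsilon\in(0,1)$, let $\mathcal G_t$ be the event that the following hold in both arms.

- Inequality (10) holds, $|\operatorname{tr}R_t-\gamma_t^A|\le\varepsilon$, and $|\operatorname{tr}Q_t-\gamma_t^G|\le\varepsilon$.
- $\|y_t^A\|^2\le\operatorname{tr}(R_tA_tR_t)+\varepsilon$ and $\|y_t^G\|^2\le\operatorname{tr}(Q_tG_tQ_t)+\varepsilon$.
- For $y\in\{y_t^A,y_t^G\}$, we have $|f^\top y|\le\varepsilon\|f\|$ whenever $f$ is $e_0$, the vector $x_{t-1}$ of either arm, or one of the two vectors $y$ of the other arm.

This event is determined before $X_t$ arrives.

**Lemma 3.** *For each $\varepsilon$ there are $\eta_0,c,C>0$ such that $\max_tP(\mathcal G_t^c)\le Ce^{-cn}$ under $P^0$, and under every rule satisfying (2) with $\eta\le\eta_0$.*

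*Proof.* First work under $P^0$. Let $F(x)=1/\max(x,c_0n)$. By eigenvalue interlacing, replacing one unit changes $\operatorname{tr}F(J_tI+A_t)$ by at most $C/n$. McDiarmid's inequality gives exponential concentration about the mean.

Along any sequence of times for which $J_t/n$ and $|B_t|/n$ converge, the Marchenko–Pastur theorem and (10) show that this mean is $\gamma_t^A+o(1)$. Here the intercept is a perturbation of bounded rank. Compactness makes the error uniform in $t$. The same argument applies to $Q_t$.

Given the design and the other arm's errors, $y_t^A$ is centered Gaussian with covariance $R_tA_tR_t\preceq(C/n)I$. Likewise $y_t^G$ has covariance $Q_tG_tQ_t\preceq(C/n)I$. Tail bounds for Gaussian linear and quadratic forms give the remaining conditions.

For a general rule, average out the auxiliary variables $U_t$. By Jensen's inequality this preserves (2). The likelihood ratio of the data with respect to $P^0$ is then a product of Bernoulli ratios, each with conditional second moment at most $1+\eta^2/\{p(1-p)\}$. By Cauchy–Schwarz,

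$$P(\mathcal G_t^c)^2\le P^0(\mathcal G_t^c)\exp\Big(\frac{n\eta^2}{p(1-p)}\Big).$$

This is exponentially small when $\eta$ is small enough. ∎

#### Upper bound

When (10) holds, the definitions (5) and (6) give

$$I_t\lambda_t\xi_ta_t+A_tm_t+G_t\nu_t=J_{t-1}x_{t-1}-J_tx_t.$$

Summing over $t$ shows that $\sum_sI_s\omega_sa_s=e_0$. So, outside an exponentially unlikely event,

$$\hat\alpha_j-\alpha_j=\sum_sI_s\omega_s\epsilon_s=\sum_t\Delta_t,\qquad\Delta_t=I_t\lambda_t\xi_t\epsilon_t+m_t^\top z_t^A+\nu_t^\top z_t^G.\tag{14}$$

The second equality holds always. The exceptional event is negligible because the loss is bounded.

Put $\Psi_t=\Delta_t^2+J_t\|x_t\|^2-J_{t-1}\|x_{t-1}\|^2$, so that

$$\sum_t\Psi_t=\sum_t\Delta_t^2-1/J_0.$$

Fix a past in $\mathcal G_t$ and write $x=x_{t-1}$. Suppose first that $W_t$ is an independent Bernoulli$(p)$ variable. Then $m_t$ and $\nu_t$ are centered and uncorrelated, as are the three terms of $\Delta_t$. By (11) and the identity $R_t(A_t+J_tI)R_t=R_t$, together with its analogue for $Q_t$,

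$$\begin{aligned}
\mathbb E_t^0\big[(m_t^\top z_t^A)^2+J_t\|m_t\|^2\big]&\le q(1-q)\lambda_t^2\|x\|^2(\gamma_t^A+C\varepsilon),\\
\mathbb E_t^0\big[(\nu_t^\top z_t^G)^2+J_t\|\nu_t\|^2\big]&\le q^2\lambda_t^2\|x\|^2(\gamma_t^G+C\varepsilon).
\end{aligned}$$

The definition of $\lambda_t$ now gives

$$\mathbb E_t^0\Psi_t\le\Big[q\lambda_t^2\{1+(1-q)\gamma_t^A+q\gamma_t^G\}-q\lambda_t+C\varepsilon\Big]\|x\|^2=C\varepsilon\|x\|^2.\tag{15}$$

Use superscripts $(1)$ and $(0)$ for the arms, and let $s_t^2=\|x_{t-1}^{(1)}\|^2+\|x_{t-1}^{(0)}\|^2$. In $\mathbb E_t^0[\Delta_t^{(1)}\Delta_t^{(0)}]$, only the product of the two $m$ terms and the product of the two $\nu$ terms remain. By (11) and the last condition in $\mathcal G_t$, each is at most $C\varepsilon s_t^2$ in absolute value.

On $\mathcal G_t$, for either fixed value of $W_t$, the variables $\Psi_t$ and $\Delta_t^{(1)}\Delta_t^{(0)}$ have $L^2$ norm at most $Cs_t^2$ over $(X_t,\epsilon_t)$. By (2) and Cauchy–Schwarz, replacing $p$ with $\pi_t$ changes their conditional means by at most $C\eta s_t^2$.

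The events $\mathcal G_t^c$ contribute $o(1/n)$ in total, by Lemma 3 and Cauchy–Schwarz, since all moments involved are polynomially bounded. Summing over $t$ and using (13), we obtain for $\eta\le\eta_0(\varepsilon)$,

$$\sum_t\mathbb E(\Delta_t^{(1)}-\Delta_t^{(0)})^2\le V_n+C(\varepsilon+\eta)/n.\tag{16}$$

It remains to bound the conditional means $\mathbb E_t\Delta_t=b_t^\top R_tz_t^A$. This is where the schedule is used. By (3), (12) and (13),

$$\mathbb E(\mathbb E_t\Delta_t)^2=\mathbb E[b_t^\top R_tA_tR_tb_t]\le C\eta^2n^{-3}.$$

The sum of the conditional means therefore has $L^2$ norm at most $C\eta n^{-1/2}$. The rest of the error is a martingale whose variance is bounded by (16). So the risk is at most $V_n+C(\varepsilon+\eta)/n$, uniformly over the model, with $C$ independent of $\varepsilon$ and $\eta$. Letting $\eta\downarrow0$ and then $\varepsilon\downarrow0$ proves the upper bound.

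#### Lower bound

We use the increments $m_t$ of the estimator to build an auxiliary Gaussian regression whose Bayes risk is asymptotically at least $V_n$. We then show that this regression is asymptotically a mixture of studies in our model.

*Step 1: a representation of the weights.* Work under $P^0$. Let $M_t=\sum_{s\le t}m_s$ and $\nu_+=\sum_{t\le n}\nu_t$. Here the $\Delta_t$ are martingale differences and $\varepsilon$ is arbitrary, so (14) and (15) give

$$\mathbb E^0\sum_sI_s\omega_s^2\le1/J_0+o(1/n).\tag{17}$$

On $\{I_s=1\}$, equations (5)–(7) give

$$\begin{aligned}
a_s^\top(x_0+M_{r(s)}+\nu_+)-\omega_s&=a_s^\top x_s-\lambda_s\xi_s\\
&=\lambda_s\xi_s\big[(1-q)(\gamma_s^A-a_s^\top R_sa_s)+q(\gamma_s^G-a_s^\top Q_sa_s)\big]+q\lambda_sa_s^\top Q_sx_{s-1}.
\end{aligned}$$

Each quadratic form differs from the corresponding trace by $O(n^{-1/2})$ in $L^4$. By Lemma 3 and (13), the last line has second moment $o(n^{-2})$, uniformly in $s$.

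Orthogonality of martingale increments also gives

$$\mathbb E^0(e_0^\top M_t)^2+\mathbb E^0(e_0^\top\nu_+)^2\le Cn^{-3},\qquad\mathbb E^0\|\nu_+\|^2\le Cn^{-2}.$$

Let a bar denote the last $d$ coordinates of a vector, and set $f_s=1+J_0X_s^\top\bar M_{r(s)}$. Combining these bounds with (17), we find

$$\mathbb E^0\sum_sI_s(f_s+J_0X_s^\top\bar\nu_+)^2\le J_0+o(n),\qquad\mathbb E^0\|J_0\bar\nu_+\|^2\le C.\tag{18}$$

*Step 2: the auxiliary regression.* Fix a large $K$ and put $v=K/n$. Draw the design $(X_t,W_t)_{t\le n}$ from $P^0$. Independently draw $\alpha_j\sim\mathsf N(0,v)$, $\tilde\beta_j\sim\mathsf N(0,vI)$ and $\tilde\epsilon_s\sim\mathsf N(0,1)$. For a unit in arm $j$, let

$$Y_s=\alpha_jf_s^{(j)}+X_s^\top\tilde\beta_j+\tilde\epsilon_s.\tag{19}$$

The $f_s$ depend only on the design. So $\alpha_1$ and $\alpha_0$ have independent Gaussian posteriors, with precisions

$$\frac1v+\min_{u\in\mathbb R^d}\Big\{\sum_sI_s(f_s+X_s^\top u)^2+\frac{\|u\|^2}v\Big\}.$$

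By (18), the expected precision is at most $J_0+Cn/K+o(n)$. By Jensen's inequality, the posterior variance $\varsigma^2$ of $\tau$ satisfies

$$\mathbb E\varsigma^2\ge V_n\{1-C/K-o(1)\},\qquad\varsigma^2\le2K/n.\tag{20}$$

*Step 3: an assignment rule that imitates (19).* Stack the two arms by writing $\tilde\beta=(\tilde\beta_1,\tilde\beta_0)$ and $\tilde X_s=(W_sX_s,(1-W_s)X_s)$. Define $u_t\in\mathbb R^{2d}$ by

$$(W_t-p)u_t=\big(\alpha_1J_0^{(1)}\bar m_t^{(1)},\ \alpha_0J_0^{(0)}\bar m_t^{(0)}\big).$$

By (6), $u_t$ depends only on $\alpha$, $X_{\le t}$ and $W_{<t}$. Let $D_t=\sum_{s\le t}(W_s-p)u_s$. Then (19) takes the form (1) with

$$\beta=\tilde\beta+D_n,\qquad\epsilon_s=\tilde\epsilon_s-\tilde X_s^\top(D_n-D_{r(s)}).$$

Given $\alpha$ and the design, the vector $\zeta=(\beta/\sqrt v,\epsilon_1,\dots,\epsilon_n)$ is therefore $\mathsf N(\mu_n,I)$, where

$$\mu_t=\sum_{s\le t}(W_s-p)k_s,\qquad k_t=\Big(\frac{u_t}{\sqrt v},\ \big(-\tilde X_s^\top u_t\,\mathbf 1\{r(s)<t\}\big)_{s\le n}\Big).$$

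From now on, $P^0$ includes independent $\mathsf N(0,v)$ priors on all coefficients in (1). Under $P^0$, the vector $\zeta$ is standard normal and independent of $\alpha$ and the design. The auxiliary law has density

$$\tilde{\mathcal L}=\exp(\mu_n^\top\zeta-\|\mu_n\|^2/2)$$

with respect to $P^0$.

Let $l_t=k_t^\top\zeta$. For fixed coefficients, this is a function of $\mathcal H_t$ and $X_t$, because $k_t$ is zero on all hidden errors. Consider the rule

$$\operatorname{logit}\pi_t=\operatorname{logit}p+\max\{-\eta,\min(l_t,\eta)\}.$$

It satisfies $|\pi_t-p|\le\eta$. On the event $\max_t|l_t|\le\eta$, its density with respect to $P^0$ is

$$\mathcal L=\exp\Big(\mu_n^\top\zeta-\sum_t\psi(l_t)\Big),\qquad\psi(l)=\log(1-p+pe^l)-pl=\tfrac12p(1-p)l^2+O(|l|^3).$$

*Step 4: the two laws merge.* All orders in this step are under $P^0$, with $K$ fixed. The linear map from $u_t$ to $k_t$ depends only on the design before time $t$. Its squared norm is at most $1/v+\|\sum_sX_sX_s^\top\|$, which is $O(n)$ in every $L^k$. By (11) and (13), in every $L^k$ and uniformly in $t$,

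$$\|k_t\|^2=O(n^{-1}),\qquad\big\|\mathbb E^0[k_tk_t^\top\mid\alpha,(X_s,W_s)_{s<t}]\big\|=O(n^{-2}).$$

These bounds have three consequences.

- We have $\sum_t\mathbb E^0|l_t|^3=O(n^{-1/2})$. So with probability tending to one, no $l_t$ is clipped.
- Given $\alpha$ and the design, $\sum_tl_t^2$ has mean $\sum_t\|k_t\|^2$ and variance $2\sum_{s,t}(k_s^\top k_t)^2$. The expectation of this variance is $O(1/n)$.
- The process $\|\mu_t\|^2-p(1-p)\sum_{s\le t}\|k_s\|^2$ is a martingale with increments $\{(W_t-p)^2-p(1-p)\}\|k_t\|^2+2(W_t-p)k_t^\top\mu_{t-1}$. Burkholder's inequality gives $\mathbb E^0\|\mu_t\|^4=O(1)$, so the final variance of this martingale is $O(1/n)$.

Together these show that $\mathcal L/\tilde{\mathcal L}\to1$ in $P^0$-probability. Given $\alpha$ and the design, $\tilde{\mathcal L}$ has mean one and second moment $\exp\|\mu_n\|^2=O_P(1)$. Hence $\tilde{\mathcal L}$ is uniformly integrable, and the total variation distance $\mathbb E^0(\tilde{\mathcal L}-\mathcal L)_+$ tends to zero.

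*Step 5: conclusion.* Fix $T>0$, and let $Z$ be an independent standard normal variable. The minimax risk is at least the Bayes risk under the rule of Step 3. Step 4 lets us evaluate the bounded loss $\min\{n(\hat\tau-\tau)^2,T\}$ in the auxiliary model, where the posterior mean is optimal. By (20),

$$n\mathcal R_n(\eta)\ge\mathbb E\min(n\varsigma^2Z^2,T)-o(1)\ge nV_n(1-C/K)-\mathbb E(2KZ^2-T)_+-o(1).$$

Let $n$, then $T$, then $K$ tend to infinity. ∎

### 6.4 Proof of Proposition 1

(a) Let $\gamma_*=d/(qn-d)$. If $J_t=q(n-t)/(1+\gamma_*)$, then (4) gives $\gamma(J_t,qt)=\gamma_*$, so $\lambda_t=1/(1+\gamma_*)$. Backward induction yields $J_0=qn/(1+\gamma_*)=qn-d$.

(b) Equation (4) implies that, whenever $J+N>d$,

$$\frac d{J+N}\le\gamma(J,N)\le\frac d{J+N-d}.$$

Also $n-t+|B_t|\ge|B_n|\ge b_0n$. For $d/n\le qb_0^2/8$, backward induction shows that $J_t\ge q(n-t)-2d/b_0$ and that both values of $\gamma$ in (5) are at most $2d/(qb_0n)$. Since also $J_t\le q(n-t)$,

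$$\gamma(J_t,qt)=\frac d{qn}+O(d^2/n^2),\qquad\gamma(J_t,q|B_t|)=\frac d{q(n-t+|B_t|)}+O(d^2/n^2).$$

Substitute these into $J_0=q\sum_t\lambda_t$.

(c) For $t\ge L$, both values of $\gamma$ are at most $d/(qL-d)=O(1)$. So $J_t\ge1$ after $O(1)$ backward steps. From then on, while $t\ge L$, both are also at most $\gamma(J_t,d)\le\sqrt{d/J_t}$. Since $d,J_t\le n$, this gives $\lambda_t\ge\frac12\sqrt{J_t/n}$. As $J_{t-1}\le2J_t$,

$$\sqrt{J_{t-1}}-\sqrt{J_t}\ge\frac{q\lambda_t}{3\sqrt{J_t}}\ge\frac q{6\sqrt n}.$$

Summing over $n-L-O(1)$ steps proves the claim. ∎
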